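# A Sign-Invariant Distribution Whose Solvable Instances Cost Two Simplex Variants an Exponential Expected Number of Pivot Steps

Claude

*Autonomous unpublished manuscript*

We construct a nondegenerate distribution of linear programs with $d$ variables and $m+d$ independent, identically distributed constraints, invariant under reversing any set of inequalities. Let $m$ be at least a large constant times $d$, and condition on the existence of an optimal solution. Then the lexicographic variant of Adler, Karp and Shamir takes $2^{\Omega(d)}$ pivots on the average, although its unconditional average is $O(d^2)$. Dantzig's rule, started at the worst vertex, also takes $2^{\Omega(d)}$. In addition, for every fixed starting vector we give another sign-invariant distribution, with dependent constraints, on which the Self-Dual method takes $2^{\Omega(d)}$ pivots on the average without conditioning, even when $m=d$.

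## 1. Introduction

The Simplex method usually needs few pivot steps (Dantzig, 1963), although its standard variants need exponentially many in the worst case (Klee and Minty, 1972; Goldfarb, 1983; Amenta and Ziegler, 1999; Black, 2024). Probabilistic explanations have been sought for rotationally symmetric data (Borgwardt, 1982; Smale, 1983) and for data with Gaussian noise (Spielman and Teng, 2004; Bach and Huiberts, 2025). The *sign-invariant* model assumes much less. The hyperplanes are arbitrary, apart from general position, and only the sense of each inequality is random.

Two positive results are known for this model. Adler (1983) and Haimovich (1983) proved that a parametric path has $O(d)$ steps on the average, even conditioned on feasibility. Their bound does not cover finding the first vertex. Adler, Karp and Shamir (1987), Todd (1986), and Adler and Megiddo (1985) proved an $O(d^2)$ bound for a complete algorithm, which is the same lexicographic variant in all three papers (Megiddo, 1985). That average includes the infeasible instances.

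Adler *et al.* (1987, Remarks 5 and 6) identified two gaps. When there are many constraints, almost every instance is infeasible, so the quadratic bound says little about programs that have a solution. Also, the bound concerns one special variant. It is natural to hope that the two results combine into a polynomial bound on solvable programs, and that they extend to the textbook variants. We show that both hopes fail.

- Conditioned on solvability, the lexicographic variant can take $2^{\Omega(d)}$ expected pivots with $O(d)$ constraints. The constraints are independent and identically distributed, so shuffling them does not help.
- On the same conditional distribution, Dantzig's rule takes $2^{\Omega(d)}$ expected pivots from the worst vertex. With other parameters and polynomially many constraints, it takes that many on almost every solvable instance, from almost every vertex.
- The Self-Dual method with any fixed starting vector, including Smale's $(1,\dots,1)$, takes $2^{\Omega(d)}$ expected pivots on a suitable sign-invariant distribution with $m=d$.

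These are lower bounds for particular distributions. They show what sign invariance alone cannot guarantee, and they say nothing about spherically symmetric data.

Worst-case examples do not yield such bounds. A bad cube has $2^d$ vertices, but its $2d$ inequalities receive the required senses with probability only $4^{-d}$. Bach *et al.* (2025) observe that the Klee–Minty cube survives multiplicative noise, but there the senses stay fixed.

Our first bound uses a classical fact of stochastic geometry. Among isotropic random lines, the typical cell has 4 vertices on the average, while the cell containing a given point has $\pi^2/2$ (see Matheron, 1975). On a solvable program, the constraints processed so far bound a cell of the second kind, since it contains the optimal solution. We arrange for the ratio $\pi^2/8$ to be multiplied over linearly many scales.

The scales act as in the deformed products of Amenta and Ziegler (1999), and we read signs from leading terms as in tropical linear programming (Allamigeon *et al.*, 2014). Our arrangement is a randomized relative of the cyclic arrangement, whose many cubical cells were used by Deza and Xie (2007).

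## 2. Preliminaries

Let $n=m+d$ with $m\ge d$. The *data* are affine functions of $x\in\mathbb R^d$,

$$\ell_i(x)=a_{i0}x_0+\dots+a_{i,d-1}x_{d-1}+a_{id},\qquad i=0,\dots,n.$$

We call $i$ a *row*. Each $s\in\{\pm1\}^n$ gives an *instance*

$$\min \ell_0(x)\quad\text{s.t.}\quad s_i\ell_i(x)\ge0,\quad i=1,\dots,n.$$

The data are *nondegenerate* if any $d+1$ of the functions are linearly independent, and so are the linear parts of any $d$ of them. Taking the first $d$ slacks as variables gives the form

$$(P)\qquad \min c^Tx,\quad Ax\ge b,\quad x\ge 0,\qquad A\in\mathbb R^{m\times d}.$$

A *basis* is a set $B$ of $d$ constraints, and $v_B$ is the point where they are all tight. For a set $C$ of $d+1$ rows, the *multipliers* of $C$ are the unique numbers $y_i$ with

$$\sum_{i\in C}y_i\ell_i\equiv1. \tag{1}$$

None of them is zero. If $C=B\cup\{0\}$, the reduced cost of the slack $s_i\ell_i$ at $v_B$ is $-s_iy_i/y_0$. Hence a basis $D$ is optimal in exactly one instance, namely

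$$s_i=\operatorname{sign}\ell_i(v_D)\quad(i\notin D),\qquad s_i=-\operatorname{sign}(y_i/y_0)\quad(i\in D), \tag{2}$$

where $y$ belongs to $D\cup\{0\}$.

An instance is *solvable* if it has an optimal solution. Its optimal basis is then unique, so exactly $\binom nd$ instances are solvable. The number of feasible instances is the number of cells of the arrangement, $\sum_{j\le d}\binom nj$. This is at most $2\binom nd$ when $m\ge2d$.

For comparison we recall the Adler–Haimovich count. For a fixed generic linear function $f$, each $v_B$ minimizes $f+\theta\ell_0$ for some real $\theta$ in exactly $d+1$ instances. So this parametric path has at most $d+1$ vertices on the average over the solvable instances. On a bounded cell it leads from the worst vertex to the best.

## 3. The Algorithms

*The lexicographic variant* is the Parametric Constraint-By-Constraint (PCBC) algorithm of Adler *et al.* (1987). Let $X^{(k)}$ be the region defined by the first $k$ constraints. Let $e=\sum_{i=1}^d\varepsilon^is_i\ell_i$, where $\varepsilon>0$ is sufficiently small for the given data. For $k=d,\dots,n-1$, the algorithm starts at the minimizer of $e$ on $X^{(k)}$ and follows the minimizers of

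$$e-\theta s_{k+1}\ell_{k+1}\quad\text{on }X^{(k)}$$

as $\theta$ increases from 0. It ends the stage as soon as constraint $k+1$ holds, and reports infeasibility if this never happens. A last parametric stage leads from $e$ to $\ell_0$.

*Dantzig's rule* starts at a feasible vertex and always increases the slack with the most negative reduced cost.

*The Self-Dual method* applies to $(P)$ and uses a positive *starting vector* $(p,q)\in\mathbb R^d\times\mathbb R^m$. It follows the optimal bases of

$$(P_\theta)\qquad \min\,(c+\theta p)^Tx,\quad Ax\ge b-\theta q,\quad x\ge0$$

as $\theta$ decreases from $\infty$. It stops when $\theta=0$ or when $(P_\theta)$ ceases to be solvable. The known quadratic bound uses a starting vector made of powers of a number that is sufficiently small in terms of the data.

## 4. The Probabilistic Model

A distribution is *sign-invariant* if the data are nondegenerate with probability one, and $s$ is uniform and independent of the data. In form $(P)$ the random signs multiply the rows of $[A,b]$ and the columns of $\begin{bmatrix}c^T\\ A\end{bmatrix}$. This is the model of Adler *et al.* (1987).

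The number of solvable instances does not depend on the data. So conditioning on solvability amounts to drawing the data, drawing an independent uniform basis $D$, and defining $s$ by (2).

If the order of the constraints may be chosen maliciously, this conditioning easily defeats PCBC. Take Goldfarb's (1983) cube, with linear functions $f,f'$ for which the minimizers of $f-\theta f'$, $\theta>0$, include exponentially many vertices. List first a redundant lower bound on $f$, then the $2d$ facets, then a constraint leaving only a small cap near the maximum of $f'$. Place all vertices of the remaining hyperplanes inside the cap, and perturb slightly. With probability at least $1-d(2d+2)/n$, the basis $D$ avoids the first $2d+2$ constraints, and PCBC follows the long path.

A random order destroys this example. We therefore require independent, identically distributed constraints.

**The distribution $\mathcal G(m,d,r)$.** Give each constraint an independent uniform *level* $\lambda_i\in\{1,\dots,r\}$, and give the objective the level $\lambda_0=r+1$. Put

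$$a_{il}=g_{il}\,R^{(l+1)\lambda_i},\qquad R=2^{n^3},$$

where the $g_{il}$ are independent standard normal variables. The signs $s_i$ are uniform and independent. This distribution is sign-invariant, so PCBC takes at most $2(d+1)^2$ expected pivots on it.

In the following theorems $C_0$ is an absolute constant and $d$ is sufficiently large.

**THEOREM 1.** *Let $m\ge C_0d$. On $\mathcal G(m,d,100d)$, conditioned on solvability or on feasibility, PCBC takes at least $e^{d/2500}$ pivots on the average.*

**THEOREM 2.** (a) *Let $m\ge C_0d$. On $\mathcal G(m,d,100d)$, conditioned on solvability, Dantzig's rule takes at least $1.4^d$ pivots on the average from the vertex with the largest objective value.*

(b) *Let $m\ge d^5$. On $\mathcal G(m,d,d^3)$, conditioned on solvability, the following holds with probability $1-O(1/d)$. The feasible region has the graph of a $d$-cube, and Dantzig's rule takes at least $2^{d/3}$ pivots from all but a fraction $2^{-d/10}$ of its vertices.*

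**THEOREM 3.** *Let $m\ge d$ and fix a positive starting vector. There is a sign-invariant distribution on which the Self-Dual method takes at least $2^{d/4}$ pivots on the average. There is another on which it takes at least $2^{d/(2\log_2d)}$ pivots with probability at least $1-4/d$.*

## 5. Analysis

In $\mathcal G(m,d,r)$ each level behaves like a small linear program that passes only signs to the levels below it. We introduce notation to make this precise. For a set $I$ of rows, let $I_j$ be its rows of level $j$.

Let $B$ be a basis, with $L_j$ rows below level $j$. The *window* of level $j$ consists of the columns $L_j,\dots,L_j+|B_j|$. Let $z^j$ be the vector indexed by this window that has last entry 1 and satisfies $\langle g_i,z^j\rangle=0$ for $i\in B_j$. Here the inner product is taken over the window. Let $\zeta_j$ be the first entry of $z^j$. If $B_j$ is empty, then $z^j=(1)$.

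Let $C$ be a set of $d+1$ rows, with $N_j$ rows below level $j$. If $C_j$ is nonempty, define $w_i$ for $i\in C_j$ by

$$\sum_{i\in C_j}w_ig_{il}=\begin{cases}0,&N_j\le l<N_j+|C_j|-1,\\ 1,&l=N_j+|C_j|-1.\end{cases}$$

If also $N_j>0$, put $\omega_j=-\sum_{i\in C_j}w_ig_{i,N_j-1}$. For empty $C_j$ put $\omega_j=1$. All these quantities are well defined with probability one.

**PROPOSITION.** *Outside an event of probability at most $3^{-n}$, the following hold for all $B$ and $C$.*

(a) *If $i\notin B$ has level $j$, then $\ell_i(v_B)$ has the sign of $\langle g_i,z^j\rangle\prod_{h>j}\zeta_h$.*

(b) *If $i\in C$ has level $j$, then $y_i$ has the sign of $w_i\prod_{h>j}\omega_h$.*

(c) *If the rows of $C$ have distinct levels, then $|y_i|$ decreases strictly as the level of $i$ increases.*

We first derive Theorems 1 and 2 and then prove the Proposition. In the derivations we compute with the signs and the order given by (a)–(c). The quantities counted are at most $2^n$, so the exceptional event changes their expectations by only $o(1)$.

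### Proof of Theorem 1

Fix $k$ with $d<k<n$. For a basis $B\subseteq\{2,\dots,k\}$ and $b\in B$, let $y$ be the multipliers of

$$C=(B\setminus\{b\})\cup\{1,k+1\}.$$

Call $B$ a *witness* if, for some $b$,

(i) $v_B$ lies in $X^{(k)}$ and violates constraint $k+1$;

(ii) the numbers $-s_1y_1$ and $s_iy_i$, $i\in C\setminus\{1\}$, all have the same sign.

**LEMMA 1.** *PCBC visits every witness.*

*Proof.* By (1) and (ii),

$$s_1\ell_1-\theta s_{k+1}\ell_{k+1}=\text{const}+\sum_{i\in B\setminus\{b\}}u_is_i\ell_i,$$

with $\theta=|y_{k+1}/y_1|>0$ and $u_i=|y_i/y_1|>0$. Now vary $\theta$ and expand the left side in the slacks of $B$. The coefficient of $s_b\ell_b$ is affine in $\theta$, and by nondegeneracy it is not constant. So for some nearby $\theta'>0$ all $d$ coefficients are positive.

For small $\varepsilon$ the same is true of $e-\varepsilon\theta's_{k+1}\ell_{k+1}$. Thus $v_B$ is its unique minimizer on $X^{(k)}$, and lies on the path of this stage. Along the path $s_{k+1}\ell_{k+1}$ is nondecreasing. It is negative at $v_B$, so the stage does not end earlier. ∎

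Let $r=100d$. Call a basis *thin* if it has one row at level 1, one at level $r-1$, none at level $r$, and at most two at every other level. For a thin $B$ we take $b$ to be its row of level 1. Call $g_{il}$ a *window entry* if $l$ lies in the window of level $\lambda_i$ determined by $B$.

**LEMMA 2.** *Fix all levels so that $B$ is thin, $\lambda_1=r$ and $\lambda_{k+1}=r-1$. Conditioned on all window entries, the sign vector of $y$, taken up to a common sign, is uniform over its $2^d$ possibilities.*

*Proof.* We have $|C_j|\le2$ for all $j$, and $N_j=L_j-1$ for $1<j<r$. Also $C_r=\{1\}$ and $N_r=L_r$.

If $C_j=\{i,i'\}$, then $w_ig_{i,N_j}+w_{i'}g_{i',N_j}=0$. So $y_iy_{i'}$ has the sign of $-g_{i,N_j}g_{i',N_j}$. These are not window entries. Hence the relative signs within levels are independent and uniform.

Now condition on everything except the entries $g_{i,N_j-1}$ with $i\in C_j$, which are not window entries either. This fixes all $w_i$. The signs of the $\omega_j$, for the occupied levels other than the lowest, remain independent and uniform. By (b), so do the relative signs between consecutive occupied levels. ∎

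We next fix the constants. Let $\delta=10^{-5}$. For $q=1,2$, take two independent uniform unit vectors in $\mathbb R^{q+1}$ with positive last entry, and let $\pi\varphi$ be the angle between them. Call them *close* if $\varphi\le\delta$ and their first entries have the same sign. Put

$$J_q=E\big[e^{-\nu\varphi}\,\mathbf 1_{\rm close}\big].$$

Let $J_*>0$ be the same expectation for $q=1$ with an extra factor $\varphi$.

As $t\to0$, the probability of being close with $\varphi\le t$ is asymptotic to $2\pi t/\pi=2t$ for $q=1$. For $q=2$ it is asymptotic to $\pi(\pi t)^2/(2\pi)=\pi^2t^2/2$. Hence, as $\nu\to\infty$,

$$J_1\sim 2/\nu,\qquad J_2\sim\pi^2/\nu^2.$$

Since $\pi^2/8>1.2$, we can fix a positive integer $\beta$ such that, with $\nu=\beta/(1-\delta)$,

$$\beta J_1/2\ge e^{-2\delta},\qquad J_2/(2J_1^2)\ge1.2. \tag{3}$$

Set $K=\beta r$, $k=K+d+1$ and $C_0=(100\beta+3)/\delta$.

Condition on solvability, and let $D$ be the optimal basis. Since $k+1\le\delta m$, the basis $D$ avoids $\{1,\dots,k+1\}$ with probability at least $(1-\delta)^d\ge e^{-2\delta d}$. Fix such a $D$. By (2), $s_i=\operatorname{sign}\ell_i(v_D)$ for all $i\le k+1$.

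Let $p=\lfloor d/180\rfloor$. A *profile* is a sequence $(|B_j|)_j$ belonging to a thin basis with exactly $p$ doubly occupied levels. Let $M$ be the number of profiles. A given basis has a given profile with probability

$$Q=\frac{d!}{2^pr^d}.$$

Fix $B\subseteq\{2,\dots,k\}$. With probability $MQ^2r^{-2}$, the bases $B$ and $D$ have a common profile, $\lambda_1=r$ and $\lambda_{k+1}=r-1$. Condition on such levels for these rows.

The two bases now have the same windows. Let $z^j$ and $\tilde z^j$ be their vectors at level $j$, and let $\pi\varphi_j$ be the angle between them. At empty levels $\varphi_j=0$. At occupied levels the directions of these vectors are independent and uniform on the half-sphere.

Suppose that the two directions are close at every occupied level. By (a), a row $i\notin B\cup D$ of level $j$ then separates $v_B$ from $v_D$ exactly when $\langle g_i,z^j\rangle$ and $\langle g_i,\tilde z^j\rangle$ have opposite signs. This has probability $\varphi_j$.

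Thus row 1 does not separate the two points, and row $k+1$ separates them with probability $\varphi_{r-1}$. Each of the $K$ rows of $\{2,\dots,k\}\setminus B$ separates them independently with probability $u=r^{-1}\sum_j\varphi_j\le\delta$. Since $1-u\ge e^{-u/(1-\delta)}$, condition (i) holds with probability

$$\varphi_{r-1}(1-u)^K\ \ge\ \varphi_{r-1}\prod_je^{-\nu\varphi_j}.$$

Closeness, condition (i) and the signs $s_1,\dots,s_{k+1}$ depend only on levels and window entries. By Lemma 2, condition (ii) has conditional probability $2^{-d}$.

Let $W$ be the number of witnesses. Summing over $B$ and using $\binom{k-1}d\ge K^d/d!$, we get

$$\begin{aligned}
E[W\mid D]&\ge\binom{k-1}{d}\,2^{-d}\,MQ^2r^{-2}\,J_*J_1^{\,d-2p-1}J_2^{\,p}\\
&\ge\frac{J_*}{J_1r^2}\Big(\frac{\beta J_1}{2}\Big)^{d}\Big(\frac{J_2}{2J_1^2}\Big)^{p}MQ .
\end{aligned}\tag{4}$$

A profile chooses $p$ double levels and $d-2-2p$ single levels out of $r-3$. Therefore

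$$MQ=\frac{d!\,\prod_{i=3}^{d-p}(r-i)}{(d-2-2p)!\;p!\;2^p\,r^d}
\ \ge\ \frac1{r^2\,p!}\Big(\frac{(d-2p)^2}{2r}\Big)^{p}\prod_{i=1}^d\Big(1-\frac ir\Big).$$

The last product is at least $\exp\big(-\sum_{i\le d} i/(r-d)\big)=e^{-(d+1)/198}$. Moreover,

$$1.2\,\frac{(d-2p)^2}{2r}\ \ge\ 1.2\Big(\frac{89}{90}\Big)^2\frac d{200}\ >\ \frac d{180}\ \ge\ p,$$

and $p^p/p!\ge e^{p-1}/\sqrt p$. Insert these bounds and (3) into (4), and multiply by the probability that $D$ avoids the first $k+1$ rows. This gives

$$E[W\mid\text{solvable}]\ \ge\ d^{-O(1)}\exp\Big(\frac d{180}-\frac d{198}-4\delta d\Big)\ \ge\ d^{-O(1)}e^{d/2200}.$$

By Lemma 1 there are at least $W-1$ pivots. Conditioning on feasibility instead loses at most a factor 2. ∎

### Proof of Theorem 2

Condition on solvability and fix the optimal basis $D$. Suppose that its rows have distinct levels.

Consider $i\in D$, of level $j$, with window $\{L,L+1\}$. For any row $h$ of this level define its *root* $\rho_h=-g_{h,L+1}/g_{hL}$. Then $z^j=(\rho_i,1)$ and

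$$\langle g_h,z^j\rangle=g_{hL}(\rho_i-\rho_h).$$

Let $\sigma_j$ be the sign of the product of the $\zeta$'s above level $j$, and put

$$I_i=\{\rho:\ \rho\rho_i>0,\ \ s_i\sigma_jg_{iL}(\rho-\rho_i)>0\}.$$

This is one of the two intervals into which $\rho_i$ divides its open half-line. The *partner* $i'$ of $i$ is the row of level $j$ whose root lies in $I_i$ and is nearest to $\rho_i$, if such a row exists. Let $\mathcal C$ be the event that the levels of $D$ are distinct and all $d$ partners exist.

*The probability of $\mathcal C$.* The intervals depend only on the rows of $D\cup\{0\}$. Roots have the Cauchy distribution. Let $U_i$ be the smaller Cauchy measure of the two possible intervals for $i$. Given distinct levels, the $U_i$ are independent and uniform on $[0,1/4]$. Each other row has the level of $i$ and a root in $I_i$ with probability at least $U_i/r$, and these events are disjoint for different $i$.

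If the number of other rows were Poisson with mean $m/2$, all partners would exist with probability at least

$$\prod_i E\big[1-e^{-mU_i/(2r)}\big]\ \ge\ (1-8r/m)^d.$$

Such a Poisson variable exceeds $m$ with probability at most $e^{-m/6}$, and additional rows can only help. Hence

$$\Pr[\mathcal C]\ \ge\ \Big[\Big(1-\frac{8r}m\Big)^d-e^{-m/6}\Big]\prod_{i<d}\Big(1-\frac ir\Big).$$

In case (a) this is at least $0.99^d$, since $C_0\ge10^7$. In case (b) it is $1-O(1/d)$.

*The feasible region.* Assume $\mathcal C$, and replace any set of rows of $D$ by their partners. This changes neither the windows nor the signs of the $\zeta_j$. No root of the same level lies between $\rho_i$ and $\rho_{i'}$. So by part (a) of the Proposition, every row outside both bases keeps its sign. A replaced row $i$ is satisfied because $\rho_{i'}\in I_i$.

All $2^d$ such bases are therefore feasible. Each has $d$ neighbors among them, which accounts for all its edges. The graph of a pointed polyhedron is connected, so it is this cube.

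*The path.* Number the directions of the cube $t=1,\dots,d$ from the highest level down. Write a vertex as $u\in\{0,1\}^d$, where $u_t=1$ means that the partner is used.

Apply part (b) of the Proposition to the basis together with row 0. A row $h$ with window $\{L,L+1\}$ contributes $\omega=-g_{h,L-1}/g_{hL}$. For $t<d$, let $\kappa_t=1$ if the two rows of direction $t$ give $\omega$ different signs, and let $\kappa_t=0$ otherwise. The entries $g_{i',L-1}$ have not been used so far. Hence, given $\mathcal C$, the $\kappa_t$ are independent fair bits.

Let $o_t(u)=1$ if direction $t$ is improving at $u$, and $o_t(u)=0$ otherwise. No direction is improving at $u=0$, and each edge is improving from exactly one end. Part (b) therefore gives

$$o_t(u)\equiv u_t+\sum_{t'<t}\kappa_{t'}u_{t'}\pmod2. \tag{5}$$

By part (c), Dantzig's rule chooses the improving direction with the largest $t$.

Let $f_t$ be the number of pivots in direction $t$, starting from $u$. When a direction $t'<t$ is chosen, $t$ is not improving. It becomes improving exactly if $\kappa_{t'}=1$, and it is then used once before any smaller direction is used again. Hence

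$$f_t=o_t(u)+\sum_{t'<t}\kappa_{t'}f_{t'}. \tag{6}$$

At the worst vertex all $o_t$ equal 1, and (6) gives $f_d=\prod_{t<d}(1+\kappa_t)$. Its mean is $1.5^{d-1}$. Multiplying by $0.99^d$ proves (a).

For (b), with probability $1-e^{-\Omega(d)}$ at least $d/10$ of the $\kappa_t$ with $t\le d/4$ equal 1, and so do at least $d/3$ of the others. If $o_t(u)=\kappa_t=1$ for some $t\le d/4$, the sum in (6) becomes positive and at least doubles at each later $\kappa_{t'}=1$. So $f_d\ge2^{d/3}$. By (5) the map $u\mapsto o(u)$ is a bijection. Thus the fraction of vertices with no such $t$ is at most $2^{-d/10}$. ∎

### Proof of the Proposition

List rows in order of nondecreasing level. For a set $I$ of $q\le d+1$ rows, let $\Delta(I)$ be the minor of $(a_{il})$ on the columns $0,\dots,q-1$. Let $g[I;L]$ be the minor of $(g_{il})$ on the columns $L,\dots,L+q-1$. An empty minor equals 1.

Regard $\Delta(I)$ as a polynomial in $R$. By the rearrangement inequality, a permutation contributes the highest power exactly when higher levels receive later columns. So if $\lambda_{(1)}\le\dots\le\lambda_{(q)}$ are the levels of $I$, the leading term is

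$$R^{\sum_t t\lambda_{(t)}}\prod_j g\big[I_j;\ |I_1|+\dots+|I_{j-1}|\big]. \tag{7}$$

The absolute value of a Gaussian determinant of order $q$ is a product of $q$ chi-distributed variables. It is therefore below $2^{-10nq}$ with probability at most $q2^{-10n}$. There are at most $4^{n+1}$ square submatrices. Thus, outside an event of probability $3^{-n}$, no minor of $(g_{il})$ is that small, and all $|g_{il}|\le n$.

The coefficient in (7) then has absolute value at least $2^{-O(n^2)}$, and the absolute values of all coefficients sum to at most $2^{O(n^2)}$. Since $R=2^{n^3}$, the leading term determines the sign of $\Delta(I)$. Also, of two such minors, the one of higher degree is larger in absolute value.

(a) Place $i$ last in its level $j$. By Cramer's rule, $\ell_i(v_B)$ equals $\Delta(B\cup\{i\})/\Delta(B)$, times $-1$ for each row after $i$. In the quotient of the leading coefficients, the levels below $j$ cancel. Level $j$ and each level $h>j$ contribute, respectively,

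$$\frac{g[B_j\cup\{i\};L_j]}{g[B_j;L_j]}=\langle g_i,z^j\rangle,
\qquad
(-1)^{|B_h|}\frac{g[B_h;L_h+1]}{g[B_h;L_h]}=\zeta_h .$$

(b) Likewise, $y_i$ equals $\Delta(C\setminus\{i\})/\Delta(C)$, times $-1$ for each row after $i$. The lower levels cancel. If $t$ rows follow $i$ within its level $j$, then level $j$ and each level $h>j$ contribute

$$(-1)^t\frac{g[C_j\setminus\{i\};N_j]}{g[C_j;N_j]}=w_i,
\qquad
(-1)^{|C_h|}\frac{g[C_h;N_h-1]}{g[C_h;N_h]}=\omega_h .$$

(c) Let $i$ and $i'$ occupy positions $t$ and $t+1$ in $C$. By (7), the degree of $\Delta(C\setminus\{i\})$ exceeds that of $\Delta(C\setminus\{i'\})$ by $t(\lambda_{i'}-\lambda_i)>0$. ∎

### Proof of Theorem 3

This proof uses a different construction. Repeated rows and columns with random signs turn $(P_\theta)$ into $\ell_1$-minimization under $\ell_\infty$-constraints, the parametric problem studied by Brauer *et al.* (2016). We then triple the path repeatedly, in the spirit of the Lasso example of Mairal and Yu (2012).

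By rescaling rows and columns, we may assume that the starting vector is $(1,\dots,1)$. Let $h=\lfloor d/w\rfloor$, with $w$ chosen below. Divide the variables into $h$ groups of size at least $w$, and do the same with the matrix constraints. Let $\sigma_l$ and $\tau_i$ be the random column and row signs. Define

$$\xi_j=10^j\sum_{l\in\text{group }j}\sigma_lx_l,\qquad Y_0=1,\qquad \eta_j=3Y_{j-1}-\xi_j,\qquad Y_j=2\eta_j-3Y_{j-1}.$$

Take $c=0$, and let constraint $i$ of group $j$ be $\tau_i\eta_j\ge0$.

With probability at least $(1-2^{1-w})^{2h}$, every group contains both signs. In that case $(P_\theta)$, for $\theta>0$, is equivalent to

$$\min\sum_j10^{-j}|\xi_j|\quad\text{s.t.}\quad|\eta_j|\le\theta,\quad j=1,\dots,h.$$

Use the $\eta_j$ as coordinates. Changing $\eta_j$ by $\gamma$ changes $\xi_j$ by $-\gamma$. It changes each $\xi_i$ with $i>j$ by $\pm2\cdot3^{i-j}\gamma$. The later terms of the objective thus change in total by at most $\frac67\,10^{-j}|\gamma|$. So at an optimum, $\eta_j$ is the point of $[-\theta,\theta]$ nearest to $3Y_{j-1}$.

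For $\theta\ge1$ it follows that $Y_h=\theta F^h(1/\theta)$ at every optimum. Here $F^h$ is the $h$th iterate of the odd function given by $F(t)=3t$ on $[0,\frac13]$ and $F(t)=2-3t$ on $[\frac13,1]$. This function maps each third of $[-1,1]$ linearly onto $[-1,1]$. Hence the sign of $Y_h$ alternates along the values

$$\theta_i=(1-2i/3^h)^{-1},\qquad i=0,\dots,(3^h-1)/2.$$

To obtain nondegenerate data, add independent uniform noise from $[-\varepsilon,\varepsilon]$ to all entries of $(A,b,c)$ before applying the signs. In the unperturbed $(P_{\theta_i})$ all costs are positive, and some $x\ge0$ satisfies all matrix constraints strictly. So for small $\varepsilon$ the perturbed problems are solvable, and their optimal solutions are bounded and approach the unperturbed optimal set as $\varepsilon\to0$. There are finitely many $\theta_i$ and sign patterns. Hence one fixed $\varepsilon>0$ preserves all the alternations of the affine function $Y_h(x)$.

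The Self-Dual method visits an optimal basis for every $\theta_i$. A given basis is optimal on an interval of $\theta$, on which its solution is affine in $\theta$. It can therefore serve at most two of the $\theta_i$. So there are at least $3^h/4-1$ pivots.

With $w=4$ the expectation is at least $\frac14(147/64)^h-1\ge2^{d/4}$. With $w=\lceil2\log_2d\rceil$, the probability that some group lacks a sign is at most $4/d$, and $3^h/4-1\ge2^{d/(2\log_2d)}$. ∎

## 6. Concluding Remarks

1. For every sign-invariant distribution, the average cost of PCBC on solvable instances is at most $2(d+1)^2\,2^n/\binom nd$. This is polynomial when $m-d=O(\sqrt{d\log d})$, and it is $2^{O(d)}$ when $m=O(d)$. Theorem 1 shows that the latter estimate has the right form at $m=C_0d$. Our constant $C_0$ is very large, and the range in between is open.

2. Theorem 1 concerns the mean, which may be dominated by rare instances. We have not proved a high-probability lower bound for PCBC with identically distributed constraints. The example in Section 4 gives one only for a prescribed order.

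3. Theorem 2 also holds for Bland's least-index rule if the constraints are numbered by increasing level, since that rule then makes the same choices on the cube. The proof does not cover the steepest-edge or greatest-improvement rules.

4. The variances in $\mathcal G(m,d,r)$ have polynomially many digits but differ enormously, and the noise in Theorem 3 is very small. There is thus no conflict with the polynomial bounds for rotationally symmetric or smoothed data.

5. It remains open whether some Simplex variant has a polynomial average on the solvable instances of every sign-invariant distribution.

## References

ADLER, I. (1983), "The Expected Number of Pivots Needed to Solve Parametric Linear Programs and the Efficiency of the Self-Dual Simplex Method," Working Paper, University of California, Berkeley.

ADLER, I., KARP, R. M., AND SHAMIR, R. (1987), A simplex variant solving an $m\times d$ linear program in $O(\min(m^2,d^2))$ expected number of pivot steps, *J. Complexity* **3**, 372–387.

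ADLER, I., AND MEGIDDO, N. (1985), A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension, *J. Assoc. Comput. Mach.* **32**, 871–895.

ALLAMIGEON, X., BENCHIMOL, P., AND GAUBERT, S. (2014), The tropical shadow-vertex algorithm solves mean payoff games in polynomial time on average, arXiv:1406.5433.

AMENTA, N., AND ZIEGLER, G. M. (1999), Deformed products and maximal shadows of polytopes, *Contemp. Math.* **223**, 57–90.

BACH, E., BLACK, A. E., HUIBERTS, S., AND KAFER, S. (2025), Beyond smoothed analysis: Analyzing the simplex method by the book, arXiv:2510.21613.

BACH, E., AND HUIBERTS, S. (2025), Optimal smoothed analysis of the simplex method, arXiv:2504.04197.

BLACK, A. E. (2024), Exponential lower bounds for many pivot rules for the simplex method, arXiv:2403.04886.

BORGWARDT, K. H. (1982), The average number of pivot steps required by the simplex-method is polynomial, *Z. Oper. Res.* **26**, 157–177.

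BRAUER, C., LORENZ, D. A., AND TILLMANN, A. M. (2016), A primal-dual homotopy algorithm for $\ell_1$-minimization with $\ell_\infty$-constraints, arXiv:1610.10022.

DANTZIG, G. B. (1963), "Linear Programming and Extensions," Princeton Univ. Press, Princeton, NJ.

DEZA, A., AND XIE, F. (2007), Hyperplane arrangements with large average diameter, arXiv:0710.0328.

GOLDFARB, D. (1983), "Worst Case Complexity of the Shadow Vertex Simplex Algorithm," Technical Report, Columbia University, New York.

HAIMOVICH, M. (1983), The simplex algorithm is very good!—On the expected number of pivot steps and related properties of random linear programs, Columbia University, New York.

KLEE, V., AND MINTY, G. J. (1972), How good is the simplex algorithm? *in* "Inequalities III" (O. Shisha, Ed.), pp. 159–175, Academic Press, New York.

MAIRAL, J., AND YU, B. (2012), Complexity analysis of the Lasso regularization path, *in* "Proceedings, 29th International Conference on Machine Learning."

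MATHERON, G. (1975), "Random Sets and Integral Geometry," Wiley, New York.

MEGIDDO, N. (1985), A note on the generality of the self-dual algorithm with various starting points, *Methods Oper. Res.* **49**, 271–275.

SMALE, S. (1983), On the average number of steps of the simplex method of linear programming, *Math. Programming* **27**, 241–262.

SPIELMAN, D. A., AND TENG, S.-H. (2004), Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time, *J. Assoc. Comput. Mach.* **51**, 385–463.

TODD, M. J. (1986), Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems, *Math. Programming* **35**, 173–192.
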